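\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,hmargin={2cm}]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Pow}{Pow}
\DeclareMathOperator{\pc}{pc}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\zerob}{\mathbf{0}}
\newcommand{\oneb}{\mathbf{1}}

\title[Dehn invariants of sublinear circuits]{Dehn invariants of sublinear circuits
and the size of exact power cone lifts}
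\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Over a polyhedron $X$, the reduced sublinear circuits describe the conditional SAGE
cone by finitely many power cones. We show that auxiliary variables cannot in general
make this description small, even on a bounded set. For explicit supports of $m$ points,
involving irrational algebraic exponents, every exact lift needs $2^{\Omega(m)}$
three-dimensional power cones. This holds for every convex $X$ with non-empty interior,
and even if arbitrary convex semialgebraic constraints are free of charge. In contrast,
$m^2$ exponential cones suffice for polyhedral $X$. For the cube $[-1,1]^n$, with $n$
large and $m>128n$, the worst case over real supports is $(m/n)^{\Theta(n)}$ power
cones. The lower bound persists for integer exponents of uncontrolled size if the free
constraints form a linear matrix inequality of prescribed order. The proof assigns a
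Dehn invariant to sublinear circuits and shows that every lift must decompose it.
\end{abstract}

\maketitle

\section{Introduction}

Let $\cA\subset\R^n$ be a set of $m$ points and let $X\subset\R^n$ be non-empty and
convex. We identify $c\in\R^{\cA}$ with the signomial
$\sum_{\alpha\in\cA}c_\alpha\exp(\alpha^Tx)$ and write $P_X(\cA)$ for the cone of those
signomials which are non-negative on $X$. The \emph{$X$-AGE cones} and the
\emph{conditional SAGE cone} are
\[
 C_X(\cA,\beta)=\{c\in P_X(\cA): c_\alpha\ge0\text{ for }\alpha\ne\beta\}
 \quad\text{and}\quad
 C_X(\cA)=\sum_{\beta\in\cA}C_X(\cA,\beta).
\]
They were introduced by Murray, Chandrasekaran and Wierman \cite{MCW}, following the
unconstrained version in \cite{CS}.

For a polyhedron $X$, two exact conic descriptions of $C_X(\cA)$ are known. The relative
entropy description of \cite{MCW} uses linear constraints and $m-1$ exponential cones for
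each $\beta$. The second description, due to Murray, Naumann and Theobald \cite{MNT},
writes $C_X(\cA)$ as a Minkowski sum with one power cone inequality for each
\emph{reduced sublinear circuit}. No summand can be omitted. Naumann and Theobald
\cite{NT} studied these circuits for polyhedral sets, with the cube $[-1,1]^n$ as the main
bounded case, and enumerated them for small supports. Their number can be exponential.

An irredundant description need not be a short one, since auxiliary variables often
replace exponentially many inequalities by polynomially many; see \cite{FGPST}. This
leads to two questions.
\begin{enumerate}
\item Can the circuit description be compressed to polynomial size by lifting, at least
on a bounded set such as the cube?
\item Can power cones, together with semidefinite or other semialgebraic constraints,
replace the exponential cone at polynomial cost whenever they can replace it at all?
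\end{enumerate}
We answer both in the negative. For $0<\theta<1$, let
\[
 \Pow_\theta=\{u\in\R^3: u_1,u_2\ge0,\ u_1^\theta u_2^{1-\theta}\ge|u_3|\}.
\]
A \emph{power lift of size $s$} of a convex set $K$ is a representation
\begin{equation}\label{eq:lift}
 K=\pi(W),\qquad
 W=\{w\in Q: M_k(w)\in\Pow_{\theta_k}\text{ for }k=1,\dots,s\},
\end{equation}
where $Q\subset\R^d$ is convex and semialgebraic and $\pi,M_1,\dots,M_s$ are affine maps.
All coefficients and weights are real numbers. Neither $d$ nor the complexity of $Q$ is
counted, so linear, semidefinite and hyperbolic constraints of any size are free. Let
$\pc(K)$ be the least size of a power lift of $K$, or $\infty$ if there is none.

\begin{theorem}\label{th:main}
Let $n\ge4$ be even, let $q\ge1$ be an integer and let $m=nq+1$. There is an explicit set
$\cA\subset\R^n$ of $m$ points, with $\zerob\in\cA$, such that the following holds. If $X$
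has non-empty interior and $K$ is a convex set with
$C_{\R^n}(\cA,\zerob)\subset K\subset P_X(\cA)$, then
\begin{equation}\label{eq:main}
 \pc(K)\ >\ \frac16\Bigl(\frac q{64}\Bigr)^{n/4}-\frac m2 .
\end{equation}
Each point of $\cA$ has at most two non-zero coordinates, and these are of the form
$\pm1$ or $\pm2^{1/p}$ with $p$ prime.
\end{theorem}

For $q=128$ the bound is $2^{\Omega(m)}$. It applies to $C_X(\cA,\zerob)$, to $C_X(\cA)$,
and to every larger cone of certificates which is valid on some ball, however small.

Earlier work on lifts of SAGE cones established second-order representations for rational
data \cite{Av,MW,MNT,NT2}. Obstructions to lifts over products of small cones have been
derived from neighborliness \cite{Av,Fa,Sa}, and Saunderson \cite[Section~5]{Sa} asks for
techniques which give strong bounds on the number of factors when a lift exists. The
exponential bounds of \cite{FP,LRS} concern polytopes, which cost nothing in
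\eqref{eq:lift}. To our knowledge, no superpolynomial lower bound was known for lifts of
conditional SAGE cones over bounded sets. Such a bound has to use exactness, because on
a bounded range the logarithm has very accurate semidefinite approximations of small size
\cite{FSP}.

\subsection*{Contributions}
1. We attach to a sublinear circuit $\lambda$ an element of $\R\otimes_\Q\R^n$, its Dehn
invariant. We show that a power lift of size $s$ yields at most $s$ elementary relations,
and that the invariant of $\lambda$ is generated by those relations which are parallel to
the support of $\lambda$. See Theorem~\ref{th:dehn}.

2. We construct supports for which exponentially many such relations are needed, and
deduce Theorem~\ref{th:main}. See Proposition~\ref{pr:count}.

3. For the cube, with $n$ large and $m>128n$, the maximum of $\pc(C_X(\cA))$ over real
supports is $(m/n)^{\Theta(n)}$. In the worst case, the reduced circuits are therefore
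optimal up to the constant in the exponent. For $[-1,1]$ and rationally independent
differences of exponents, they are exactly optimal. See Theorem~\ref{th:cube} and
Corollary~\ref{co:interval}.

4. On cubes and orthants, exponential lower bounds also hold for affinely independent
supports, which have no affine circuits. They hold for large integer exponents as well,
provided that $Q$ is given by a linear matrix inequality whose order is fixed in advance.
See Corollary~\ref{co:independent} and Theorem~\ref{th:integer}.
\smallskip

Several tools are borrowed. The invariant is modelled on Dehn's solution of Hilbert's third
problem \cite{De}, and the treatment of logarithmic differentials is that of Ax \cite{Ax}.
Choosing primal and dual solutions of a lift and studying them at a generic point follows
\cite{GPT,Sc}. Independence of coefficients over $\Q$ has been used for lower bounds in
\cite{FRT,SS}, among other places.

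Section~\ref{se:prelim} provides the background. Section~\ref{se:dehn} develops the
invariant, and Section~\ref{se:cycle} treats the supports of Theorem~\ref{th:main}. The
consequences for polyhedra are in Section~\ref{se:cube}, and open questions are in
Section~\ref{se:outlook}.

\section{Preliminaries}\label{se:prelim}

We write $[s]=\{1,\dots,s\}$, denote unit vectors by $e^{(i)}$ and the all-ones vector by
$\oneb$, and set $\sigma_X(y)=\sup_{x\in X}y^Tx$.

\subsection{Sublinear circuits}
For $\beta\in\cA$, let $N_\beta$ consist of the $\nu\in\R^\cA$ with $\oneb^T\nu=0$ and
$\nu_\alpha\ge0$ for all $\alpha\ne\beta$. Put $\cA\nu=\sum_\alpha\nu_\alpha\alpha$ and
$\nu^+=\{\alpha:\nu_\alpha>0\}$. A vector $\lambda\in N_\beta$ is \emph{normalized} if
$\lambda_\beta=-1$. Such a vector is an \emph{$X$-circuit} if the function
$\nu\mapsto\sigma_X(-\cA\nu)$ is finite at $\lambda$ and is not linear on any
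two-dimensional subcone of $N_\beta$ having $\lambda$ in its relative interior. An
$X$-circuit is \emph{reduced} if $(\lambda,\sigma_X(-\cA\lambda))$ spans an extreme ray of
the cone generated by all these pairs and by $(\zerob,1)$. Let $\Lambda^\star_X(\cA)$ be the
set of normalized reduced $X$-circuits, and let
\[
 C_X(\cA,\lambda)=\Bigl\{c: c_\alpha\ge0\text{ for }\alpha\neq\beta,\
 \prod_{\alpha\in\lambda^+}(c_\alpha/\lambda_\alpha)^{\lambda_\alpha}
 \ge-c_\beta\exp(\sigma_X(-\cA\lambda))\Bigr\}.
\]

\begin{proposition}[{\cite[Theorem 5.6]{MNT}}]\label{pr:mnt}
If $X$ is a full-dimensional polyhedron and $\cA$ has an $X$-circuit, then
$\Lambda_X^\star(\cA)$ is finite and
$C_X(\cA)=\sum_{\lambda\in\Lambda^\star_X(\cA)}C_X(\cA,\lambda)$.
\end{proposition}

A weighted geometric mean of $k$ terms is a composition of $k-1$ means of two terms. Hence
$\pc(C_X(\cA,\lambda))\le|\lambda^+|-1$. For the same reason, a lower bound on $\pc$ also
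bounds the total dimension of the power cones in a lift that uses power cones of higher
dimension.

\begin{proposition}\label{pr:upper}
For $X=[-1,1]^n$ and $m\ge2$, we have
\[
 \pc(C_X(\cA))\le n\,|\Lambda_X^\star(\cA)|\le nm\binom{m+n-1}{n+1}.
\]
\end{proposition}

\begin{proof}
Let $\lambda\in N_\beta$ be an $X$-circuit and let $J=\{j:(\cA\lambda)_j=0\}$. Consider the
space of all $\nu$ supported on $\lambda^+\cup\{\beta\}$ with $\oneb^T\nu=0$ and
$(\cA\nu)_j=0$ for $j\in J$. Near $\lambda$, this space lies in $N_\beta$, and
$\sigma_X(-\cA\nu)=\|\cA\nu\|_1$ is linear on it. So it is a line. Therefore $\lambda$ is
determined by $\beta$, $\lambda^+$ and $|\lambda^+|-1$ elements of $[n]$. It follows that
$|\lambda^+|\le n+1$, and that there are at most
$m\sum_k\binom{m-1}{k+1}\binom nk=m\binom{m+n-1}{n+1}$ normalized circuits. Now apply
Proposition~\ref{pr:mnt}.
\end{proof}

For a normalized $\lambda\in N_\beta$ and $t\in\R^n$, define the signomial
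\[
 f_{\lambda,t}(x)=\sum_{\alpha\in\cA}\lambda_\alpha\exp(\alpha^T(x-t)).
\]
Convexity of the exponential function gives
$\exp(-\beta^T(x-t))f_{\lambda,t}(x)\ge\exp((\cA\lambda)^T(x-t))-1$. Consequently,
\begin{equation}\label{eq:tight}
 f_{\lambda,t}\in C_X(\cA,\beta)\quad\text{whenever }
 -(\cA\lambda)^Tt=\sigma_X(-\cA\lambda).
\end{equation}

\subsection{Duality for power lifts}
The dual cone $\Pow_\theta^*$ consists of the $y\in\R^3$ with $y_1,y_2\ge0$ and
$(y_1/\theta)^\theta(y_2/(1-\theta))^{1-\theta}\ge|y_3|$. For $u\in\Pow_\theta$ and
$y\in\Pow^*_\theta$, we have
\[
 y_1u_1+y_2u_2\ \ge\
 \Bigl(\frac{y_1u_1}\theta\Bigr)^\theta\Bigl(\frac{y_2u_2}{1-\theta}\Bigr)^{1-\theta}
 \ \ge\ |y_3u_3|.
\]
If $y^Tu=0$, both inequalities are equations, and so
\begin{equation}\label{eq:compl}
 (y_1u_1,\,y_2u_2,\,y_3u_3)=\eta\,(\theta,\,1-\theta,\,-1)\quad\text{for some }\eta\ge0.
\end{equation}
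If in addition $\eta>0$, then $|y_3|=(y_1/\theta)^\theta(y_2/(1-\theta))^{1-\theta}$. Every
supporting hyperplane meets $\Pow_\theta$ in a ray or in the origin.

\begin{lemma}\label{le:mult}
A non-empty convex set $K$ with $\pc(K)\le s$ has a lift \eqref{eq:lift} of size at most
$s$ with the following property. For each linear form $\varphi$ which is non-negative on
$K$, there are $y_k\in\Pow^*_{\theta_k}$ with
\begin{equation}\label{eq:mult}
 \varphi(\pi(w))-\sum_ky_k^TM_k(w)\ge0\quad\text{for all }w\in Q.
\end{equation}
\end{lemma}

\begin{proof}
If $M_k(W)$ misses the interior of $\Pow_{\theta_k}$, then it lies in a supporting
hyperplane. In that case, the $k$-th constraint can be replaced by a polyhedral one and
absorbed into $Q$ without changing $W$. After these replacements, averaging gives a point
$w\in W$ such that every remaining $M_k(w)$ is an interior point. This is Slater's
condition, and the Lagrange multiplier theorem \cite[Section~8.3]{Lu} yields
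\eqref{eq:mult}.
\end{proof}

Condition \eqref{eq:mult} is convex and semialgebraic in $(\varphi,y)$, and
$\Pow^*_\theta$ is linearly isomorphic to $\Pow_\theta$. Thus $\pc(K^*)\le\pc(K)$. Since
Theorem~\ref{th:main} applies to the closure $C_X(\cA)^{**}$, its bound also holds for the
dual cone $C_X(\cA)^*$.

\subsection{Definable functions and differentials}
\emph{Definable} means definable with parameters in the o-minimal structure
$\R_{\mathrm{an},\exp}$. Semialgebraic sets, power cones and the exponential function are
definable. We use three standard facts \cite{vdD,vdDM}. A definable family of non-empty
sets has a definable selection. A definable function on an open ball is analytic on some
smaller ball. A definable subset of $\R^k$ with empty interior is a finite union of sets,
each of which is mapped injectively to $\R^{k-1}$ by a coordinate projection.

For a field $F\supset\R$, let $\Omega_{F/\R}$ be the $F$-vector space of K\"ahler
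differentials. Its dual is the space of $\R$-linear derivations $\delta:F\to F$, with
$(d\rho)(\delta)=\delta\rho$. These differentials record only algebraic relations. For
instance, $d\exp(x)$ and $d\exp(\sqrt2x)$ are linearly independent over $F$ whenever $F$
contains the two functions.

\begin{proposition}[{\cite{Ax}, \cite[Proposition 4]{Ro}}]\label{pr:ros}
Let $c_1,\dots,c_k\in\R$ be linearly independent over $\Q$ and let
$\rho_1,\dots,\rho_k\in F^\times$. If $\sum_ic_i\,d\rho_i/\rho_i=0$ in $\Omega_{F/\R}$, then
every $\rho_i$ is algebraic over $\R$.
\end{proposition}

\section{Dehn invariants of sublinear circuits}\label{se:dehn}

Let $Y\subset\R^n$ be a non-empty convex set, typically a face of $X$. Let $V$ be the
linear space parallel to its affine hull, and let $\bar\alpha$ be the orthogonal
projection of $\alpha$ onto $V$. We regard $\R\otimes_\Q V$ as a real vector space through
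its first factor.

\begin{definition}
A normalized $\lambda\in N_\beta$ is \emph{balanced on $Y$} if
$\sum_\alpha\lambda_\alpha\bar\alpha=\zerob$. Its \emph{direction space} and its
\emph{Dehn invariant} are
\[
 L(\lambda)=\spn_\R\{\bar\alpha-\bar\beta:\alpha\in\lambda^+\}\subset V,\qquad
 D(\lambda)=\sum_{\alpha\in\cA}\lambda_\alpha\otimes\bar\alpha\in\R\otimes_\Q V.
\]
For $\theta\in\R$ and $b\in V$, put $[\theta,b]=\theta\otimes b-1\otimes\theta b$. A family
of pairs $(\theta_k,b_k)\in(0,1)\times V$ \emph{dissects} a set $\Lambda$ of balanced
vectors if
\begin{equation}\label{eq:dissect}
 D(\lambda)\in\spn_\R\{[\theta_k,b_k]: b_k\in L(\lambda)\}\quad\text{for every }
 \lambda\in\Lambda.
\end{equation}
\end{definition}

\begin{example}
For $\cA=\{0,\theta,1\}$ with $0<\theta<1$ and $Y=[-1,1]$, the circuit
$(1-\theta,-1,\theta)^T$ has the invariant $[\theta,1]$. It vanishes if and only if
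$\theta$ is rational.
\end{example}

\begin{theorem}\label{th:dehn}
Let $\Lambda$ be a finite set of normalized vectors which are balanced on $Y$. Let
$K\subset P_Y(\cA)$ be a convex set containing $f_{\lambda,t}$ for all $\lambda\in\Lambda$
and $t\in Y$. If $\pc(K)\le s$, then $\Lambda$ is dissected by at most $s$ pairs.
\end{theorem}

By \eqref{eq:tight}, the theorem applies to $K=C_X(\cA)$, a face $Y$ of a polyhedron $X$,
and all $X$-circuits $\lambda$ for which $\sigma_X(-\cA\lambda)$ is attained throughout
$Y$. We give a first application before turning to the proof.

\begin{corollary}\label{co:interval}
Let $X=[-1,1]$ and $\cA=\{\alpha_1,\dots,\alpha_m\}$ with $m\ge3$. Let $r$ be the dimension
of the $\Q$-span of the differences $\alpha_i-\alpha_1$. Then
$r-1\le\pc(C_X(\cA))\le m-2$. In particular, $\pc(C_X(\cA))=m-2$ if $r=m-1$.
\end{corollary}

\begin{proof}
By \cite[Section~6]{NT}, the reduced circuits are two circuits with two terms and the $m-2$
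affine circuits on consecutive triples. This gives the upper bound. The affine ones are
balanced on $X$ and span a hyperplane in $\oneb^\perp$. The linear map
$\nu\mapsto\sum_i\nu_i\otimes\alpha_i$ has rank $r$ on $\oneb^\perp$. So their invariants
span a space of dimension at least $r-1$, and Theorem~\ref{th:dehn} gives the lower bound.
\end{proof}

For the proof of Theorem~\ref{th:dehn}, we may assume $V\ne\{\zerob\}$ and
$\Lambda\neq\emptyset$. In the next two lemmas, $U$ is an open ball in the affine hull of
$Y$, $F$ is the fraction field of the ring of real analytic functions on $U$, and
$\Omega=\Omega_{F/\R}$. Gradients are taken within $V$. The first lemma shows that
semialgebraic constraints contribute nothing in $\Omega$.

\begin{lemma}\label{le:conormal}
Let $Q\subset\R^d$ be semialgebraic. Let $w,p:U\to\R^d$ be analytic maps such that, for each
$x\in U$, the point $w(x)\in Q$ minimizes $w'\mapsto p(x)^Tw'$ over $Q$. Then $p^Tdw=0$ in
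$\Omega$.
\end{lemma}

\begin{proof}
Let $S\subset\R^{2d}$ be the semialgebraic set of pairs $(w',p')$ for which $w'\in Q$
minimizes the linear form $p'$ over $Q$. Along a smooth curve $(w'(\tau),p'(\tau))$ in $S$,
the function $\tau\mapsto p'(0)^Tw'(\tau)$ is minimal at $0$. Hence the ordinary
differential form $p^Tdw$ vanishes on every smooth manifold contained in $S$.

Let $Z$ be the Zariski closure of the image of $(w,p)$. It is irreducible, and its function
field is the subfield $F_0=\R(w,p)$ of $F$. Choose a transcendence basis
$\xi_1,\dots,\xi_e$ of $F_0$ among the coordinates. Each other coordinate $\zeta$ satisfies
a polynomial equation $G(\xi,\zeta)=0$ with $\partial G/\partial\zeta\ne0$ in $F_0$.
Differentiating these equations gives
\[
 p^Tdw=\sum_{j=1}^e\varphi_j\,d\xi_j\quad\text{with }\varphi_j\in F_0 .
\]
This identity holds in $\Omega$. It also holds for ordinary forms on any smooth manifold in
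$Z$ which avoids the zeros of the polynomials $\partial G/\partial\zeta$.

The semialgebraic set $S\cap Z$ is Zariski dense in $Z$, so it has dimension $e$
\cite[Section~2.8]{BCR}. It therefore contains a manifold of this kind of dimension $e$.
There, the $d\xi_j$ span the cotangent spaces and thus form a basis, so all $\varphi_j$
vanish on the manifold. As the manifold is Zariski dense in $Z$, we obtain $\varphi_j=0$ in
$F_0$.
\end{proof}

A \emph{logarithmic form} is an element $\omega=\sum_ic_i\,d\rho_i/\rho_i$ of $\Omega$, with
$c_i\in\R$ and with $\rho_i$ analytic and nowhere zero on $U$. We call it \emph{flat} if
$\sum_ic_i\nabla\rho_i/\rho_i=\zerob$ on $U$. The next lemma is the argument of Ax
\cite{Ax}, in the form needed here.

\begin{lemma}\label{le:ax}
\begin{enumerate}
\item If a flat logarithmic form $\omega_0$ lies in the $F$-span of flat logarithmic forms
$\omega_1,\dots,\omega_s$, then it lies in their $\R$-span.
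\item If a logarithmic form $\sum_ic_i\,d\rho_i/\rho_i$ is zero in $\Omega$, then
$\sum_ic_i\otimes(\nabla\rho_i/\rho_i)(x_0)=0$ in $\R\otimes_\Q V$ for every $x_0\in U$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We may assume that $\omega_1,\dots,\omega_s$ are independent over $F$. Write
$\omega_0=\sum_k\eta_k\omega_k$. Let $\partial$ be a directional derivative along $V$ and let
$\delta$ be any $\R$-linear derivation of $F$. We have
$\partial(\delta\rho/\rho)-\delta(\partial\rho/\rho)=(\partial\delta-\delta\partial)\rho/\rho$.
Flatness means $\omega_k(\partial)=0$, so
$\partial(\omega_k(\delta))=\omega_k(\partial\delta-\delta\partial)$ for $0\le k\le s$.
Applying $\partial$ to $\omega_0(\delta)=\sum_k\eta_k\omega_k(\delta)$ now gives
$\sum_k(\partial\eta_k)\,\omega_k(\delta)=0$. Since $\delta$ is arbitrary, independence yields
$\partial\eta_k=0$. Hence the $\eta_k$ are constants.

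(2) Write $c_i=\sum_jn_{ij}c'_j$ with $n_{ij}\in\Z$ and with the $c_j'$ independent over
$\Q$. By Proposition~\ref{pr:ros}, each $\prod_i\rho_i^{n_{ij}}$ is algebraic over $\R$, and
thus constant on $U$. So $\sum_in_{ij}(\nabla\rho_i/\rho_i)(x_0)=\zerob$ for all $j$. Tensor
this equation with $c_j'$ and sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dehn}]
Take a lift as in Lemma~\ref{le:mult} and a ball $U\subset Y$ which is open in the affine
hull. For $x\in U$, evaluation at $x$ is non-negative on $K$. Hence there are
$y_k(x)\in\Pow^*_{\theta_k}$ such that the affine function
\begin{equation}\label{eq:ell}
 \ell_x(w)=\sum_{\alpha}\pi(w)_\alpha z_\alpha(x)-\sum_ky_k(x)^TM_k(w),
 \qquad z_\alpha(x)=\exp(\alpha^Tx),
\end{equation}
is non-negative on $Q$. The maps $y_k$ do not depend on $\lambda$. For $\lambda\in\Lambda$ and
$t\in U$, choose $w_\lambda(t)\in W$ with $\pi(w_\lambda(t))=f_{\lambda,t}$. We make all these
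choices definably. After shrinking $U$, the finitely many maps $y_k$ and $w_\lambda$ are
analytic, and each coordinate of $y_k$ and of $M_k\circ w_\lambda$ is either identically
zero or nowhere zero. Fix $x_0\in U$. For each $k$ such that no coordinate of $y_k$
vanishes, put
\[
 \rho_k=y_{k,1}/y_{k,2},\qquad \rho'_k=y_{k,3}/y_{k,2},\qquad
 b_k=(\nabla\rho_k/\rho_k)(x_0).
\]
We show that the pairs $(\theta_k,b_k)$ dissect $\Lambda$.

Fix $\lambda\in\Lambda$ and write $u_k=M_k\circ w_\lambda$. For $x,t\in U$,
\[
 f_{\lambda,t}(x)=\ell_x(w_\lambda(t))+\sum_ky_k(x)^Tu_k(t)
\]
is a sum of non-negative terms. The left side vanishes if $x-t$ is orthogonal to
$L(\lambda)$. Thus
\begin{equation}\label{eq:slack}
 \ell_x(w_\lambda(t))=0\quad\text{and}\quad y_k(x)^Tu_k(t)=0
 \qquad\text{if }x-t\perp L(\lambda).
\end{equation}

First take $t=x$, and write $\ell_x(w)=p_0(x)+p(x)^Tw$. Then $p_0+p^Tw_\lambda=0$ in $F$, and
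$p^Tdw_\lambda=0$ by Lemma~\ref{le:conormal}. Hence $dp_0+w_\lambda^Tdp=0$. The maps $\pi$
and $M_k$ have constant coefficients, and $\pi(w_\lambda)_\alpha=\lambda_\alpha/z_\alpha$. In
view of \eqref{eq:ell}, the last equation therefore reads
\begin{equation}\label{eq:forms}
 \sum_\alpha\lambda_\alpha\frac{dz_\alpha}{z_\alpha}=\sum_ku_k^Tdy_k\qquad\text{in }\Omega.
\end{equation}
The left side is a flat logarithmic form, because $\lambda$ is balanced.

By \eqref{eq:slack}, the pair $(y_k(x),u_k(x))$ satisfies \eqref{eq:compl} with an analytic
function $\eta_k$. Call $k$ \emph{active} if $\eta_k\neq0$ in $F$. If $k$ is not active, then
for each $i\in[3]$ one of $y_{k,i}$ and $u_{k,i}$ is identically zero, so $u_k^Tdy_k=0$. If
$k$ is active, then all six coordinates are nowhere zero, and \eqref{eq:compl} gives
\[
 u_k^Tdy_k=\eta_k\omega_k,\qquad
 \omega_k=\theta_k\frac{d\rho_k}{\rho_k}-\frac{d\rho'_k}{\rho'_k}.
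\]
Moreover, $|\rho'_k|$ is then a constant multiple of $\rho_k^{\theta_k}$. So $\omega_k$ is
flat, and $(\nabla\rho_k'/\rho_k')(x_0)=\theta_kb_k$. By Lemma~\ref{le:ax}(1), the left side
of \eqref{eq:forms} is a real linear combination of the $\omega_k$ with $k$ active. By
Lemma~\ref{le:ax}(2), $D(\lambda)$ is the same combination of the $[\theta_k,b_k]$.

It remains to check that $b_k\in L(\lambda)$ for active $k$. Take $t=x_0$ in
\eqref{eq:slack}. For all $x\in U$ with $x-x_0\perp L(\lambda)$, equation \eqref{eq:compl}
gives
\[
 \rho_k(x)=\frac{\theta_k\,u_{k,2}(x_0)}{(1-\theta_k)\,u_{k,1}(x_0)},
\]
which does not depend on $x$. Hence $\nabla\rho_k(x_0)\in L(\lambda)$.
\end{proof}

\begin{remark}
Without the restriction $b_k\in L(\lambda)$ in \eqref{eq:dissect}, $mn$ pairs would always
suffice for $V=\R^n$. Indeed,
$D(\lambda)=-\sum_{\alpha,j}\lambda_\alpha[\alpha_j,e^{(j)}]$, and $[\theta,b]$ depends only on
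$\theta$ modulo $\Q$. A large lower bound thus requires many circuits whose direction spaces
are proper subspaces.
\end{remark}

\section{Circuits supported on a cycle}\label{se:cycle}

Let $n=2N\ge4$ and $V=\R^n$, and index the coordinates by $\Z/n\Z$. Given positive
\emph{gains} $g=(g_{j,l})$ with $j\in[N]$ and $l\in[q]$, let $\cA_g$ consist of $\zerob$ and
the points
\[
 \alpha_{j,l}=g_{j,l}\,e^{(j-1)}-e^{(j)},\qquad
 \alpha_{N+j,l}=e^{(N+j-1)}-g_{j,l}\,e^{(N+j)}.
\]
If the gains are distinct, then $\cA_g$ has $m=nq+1$ points.

We call $g$ \emph{admissible} if there is a Krull valuation $v$ of the field $\R$ with the
following property: the monomials in $g$ of degree at most $n$ in each variable have
pairwise distinct values modulo $v(\Q^\times)$. Non-zero real numbers whose values are
distinct modulo $v(\Q^\times)$ are linearly independent over $\Q$. So an admissible $g$ is
not a zero of any non-zero rational polynomial of degree at most $n$ in each variable.

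\begin{example}\label{ex:gains}
Every valuation of a subfield extends to $\R$. This gives two admissible families.
\begin{enumerate}
\item The gains $g_{j,l}=2^{1/p_{j,l}}$ with distinct primes $p_{j,l}>n$. Extend the
$2$-adic valuation. The sums $\sum k_{j,l}/p_{j,l}$ with $0\le k_{j,l}\le n$ are distinct
modulo $\Z$.
\item Algebraically independent gains. Extend the lexicographic monomial valuation of
$\Q(g)$, which is trivial on $\Q$.
\end{enumerate}
\end{example}

A \emph{word} $a\in[q]^N$ selects the gains $\gamma_j=g_{j,a_j}$ and the $n$ points
$\alpha^{(j)}=\alpha_{j,a_j}$ and $\alpha^{(N+j)}=\alpha_{N+j,a_j}$, where $j\in[N]$. Define
$h=h(a)\in\R^n$ by
\[
 h_j=\gamma_1\cdots\gamma_j,\qquad h_{N+j}=\gamma_{j+1}\cdots\gamma_N\qquad(0\le j\le N).
\]
With $\kappa_j=h_j$ and $\kappa_{N+j}=h_{N+j-1}$ for $j\in[N]$, we have
\[
 \alpha^{(i)}=\kappa_i\bigl(e^{(i-1)}/h_{i-1}-e^{(i)}/h_i\bigr)\qquad(i\in\Z/n\Z).
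\]
The selected points therefore span $h^\perp$, and $\sum_i\alpha^{(i)}/\kappa_i=\zerob$ is
their only linear relation up to scaling. This relation defines a normalized affine circuit
$\lambda^a\in N_{\zerob}$ with $L(\lambda^a)=h(a)^\perp$.

\begin{proposition}\label{pr:count}
Let $g$ be admissible. If $s$ pairs dissect $\{\lambda^a:a\in[q]^N\}$, then
$2s+m>\frac13(q/64)^{n/4}$.
\end{proposition}

To prove this, we determine how a single vector can lie in many of the hyperplanes
$h(a)^\perp$. For $b\in\R^n\setminus\{\zerob\}$, let $\Sigma_b=\{a:b^Th(a)=0\}$. If
$a\in\Sigma_b$, a \emph{potential} of $b$ with respect to $a$ is a vector $\Psi\in\R^n$ with
\[
 \Psi_{i+1}-\Psi_i=b_ih_i(a)\qquad(i\in\Z/n\Z).
\]
It exists, and it is unique up to adding a multiple of $\oneb$. For example, the potentials
of $\alpha^{(i)}$ are the elements of $\kappa_ie^{(i)}+\R\oneb$.

\begin{lemma}\label{le:split}
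Let $g$ be admissible and $b\neq\zerob$. One can assign to each $a\in\Sigma_b$ a set
$Z_b(a)\subset\{(j,a_j):j\in[N]\}$, depending only on $a$ and the line $\R b$, such that the
following holds. Call $j\in[N]$ \emph{free} if $(j,a_j)\notin Z_b(a)$.
\begin{enumerate}
\item The map $Z_b$ takes at most $8^N$ values.
\item Every potential of $b$ with respect to $a$ is constant on the set of all indices $j$
and $N+j$ with $j$ free.
\end{enumerate}
\end{lemma}

\begin{proof}
Replace the gains by indeterminates $T=(T_{j,l})$, and let $\tilde h(a)\in\Q(T)^n$ be the
resulting vectors. Let $\mathcal H$ be the finite set of vectors obtained from these by
setting any subset of the coordinates to zero. Their non-zero entries are squarefree
monomials. So each minor of a matrix with columns in $\mathcal H$ has degree at most $n$ in
each variable. By admissibility, substituting $g$ for $T$ preserves the rank of every subset
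of $\mathcal H$.

Let $E$ be the $\Q(T)$-span of the $\tilde h(a)$ with $a\in\Sigma_b$. Since $\Q(T)$ is
infinite, some $\tilde b\in\Q(T)^n$ is orthogonal to $E$ but to no element of
$\mathcal H\setminus E$. We choose $\tilde b$ as a function of $\Sigma_b$. Preservation of
ranks shows that
\begin{equation}\label{eq:transfer}
 u\in\mathcal H\text{ and }\tilde b^Tu=0\quad\Longrightarrow\quad b^Tu(g)=0 .
\end{equation}

Let $\mathcal M$ be the matroid on $[N]\times[q]$ given by algebraic dependence of the
$T_{j,l}$ over the field $\Q(\tilde b)$. This field has transcendence degree at most $n$ over
$\Q$. Hence the dual matroid $\mathcal M^*$ has rank at most $n$. Define $Z_b(a)$ as the
union of all minimal dependent sets of $\mathcal M$ which are contained in
$\{(j,a_j):j\in[N]\}$.

(1) The complement of $Z_b(a)$ is a flat of $\mathcal M^*$ (see \cite[Chapter~2]{Ox}), and it
misses at most $N$ elements. Such a flat can be identified as follows. Run through the
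ground set in a fixed order. Skip an element if it lies in the closure of the elements
already known to belong to the flat, and otherwise ask whether it belongs to the flat. There
are at most $n$ positive answers, since each raises the rank, and at most $N$ negative ones.
The answers determine the flat, so there are at most $2^{n+N}=8^N$ possibilities.

(2) Let $j_1<\dots<j_r$ be the free positions, where $r\ge1$, and let
$\tau_1,\dots,\tau_r$ be the indeterminates which $a$ selects there. They are coloops in the
restriction of $\mathcal M$ to $\{(j,a_j):j\in[N]\}$. So they are algebraically independent
over the field $F_1$ generated by $\tilde b$ and by the $T_{j,l}$ with $(j,l)\in Z_b(a)$.

The indices $j_1,\dots,j_r,N+j_1,\dots,N+j_r$ cut $\Z/n\Z$ into $2r$ arcs, each starting at
one of these indices and ending just before the next. On an arc, all $\tilde h_i(a)$ are
$F_1$-multiples of the same monomial in $\tau$. In cyclic order, these monomials are
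\[
 \tau_1,\quad\tau_1\tau_2,\quad\dots,\quad\tau_1\cdots\tau_r,\quad
 \tau_2\cdots\tau_r,\quad\dots,\quad\tau_r,\quad1,
\]
and they are pairwise distinct. Thus $\tilde b^T\tilde h(a)=0$ forces
$\sum_{i\in I}\tilde b_i\tilde h_i(a)=0$ for every arc $I$. By \eqref{eq:transfer}, we get
$\sum_{i\in I}b_ih_i(a)=0$. This sum is the difference of the values of a potential at two
consecutive cut indices.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:count}]
Let $(\theta_k,b_k)$ be the given pairs. Let $\cB$ be the set of non-zero vectors among the
$b_k$, the $\theta_kb_k$ and the points of $\cA_g$, and put $B=|\cB|\le2s+m$.

Let $b\in\cB$ and $a\in\Sigma_b$, and suppose that there is a free position. Let $\Psi(b,a)$
be the potential which vanishes at the indices in Lemma~\ref{le:split}(2). If $j$ is the
largest free position, then
\[
 \frac{\Psi(b,a)_N}{h_N(a)}=\sum_{i=j}^{N-1}\frac{b_i}{\gamma_{i+1}\cdots\gamma_N},
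 \qquad
 \Psi(b,a)_{2N}=\sum_{i=j}^{N-1}b_{N+i}\,\gamma_{i+1}\cdots\gamma_N ,
\]
where $b_i$ and $b_{N+i}$ denote coordinates of $b$. Only gains at non-free positions occur
on the right. So both numbers are determined by $b$ and $Z_b(a)$. Let $\cU\subset\R$ be the
$\Q$-span of all these numbers, for all $b$ and $a$. Then $\dim_\Q\cU\le2B\cdot8^N$, and
\begin{equation}\label{eq:U}
 \Psi(b,a)_N\in h_N(a)\,\cU,\qquad\Psi(b,a)_{2N}\in\cU .
\end{equation}

We claim that every word $a$ has at least one of the following properties.
\begin{enumerate}
\item[(i)] There is a $b\in\cB$ with $a\in\Sigma_b$ for which no position is free.
\item[(ii)] $h_N(a)\,\cU\cap\cU\ne\{0\}$.
\end{enumerate}
Suppose that $a$ has neither. Then $\Psi(b,a)$ is defined for all
$b\in\cB\cap L(\lambda^a)$. Consider a relation $\sum_br_b\,b=\zerob$ among these vectors,
with $r_b\in\Q$. Then $\sum_br_b\Psi(b,a)=c\oneb$ for some $c\in\R$. By \eqref{eq:U}, we have
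$c\in h_N(a)\,\cU\cap\cU$, so $c=0$. Hence $b\mapsto\Psi(b,a)$ extends to a $\Q$-linear map
$\psi:\R^n\to\R^n$. It induces the $\R$-linear map
\[
 \Phi:\R\otimes_\Q\R^n\to\R^n,\qquad c\otimes b\mapsto c\,\psi(b).
\]
The free positions depend only on the line $\R b$. So $\psi(\theta_kb_k)=\theta_k\psi(b_k)$,
and thus $\Phi([\theta_k,b_k])=\zerob$, whenever $b_k\in L(\lambda^a)$. On the other hand,
$\psi(\alpha^{(i)})$ lies in $\kappa_ie^{(i)}+\R\oneb$ and has at least two zero coordinates,
so it equals $\kappa_ie^{(i)}$. Therefore
\[
 \Phi(D(\lambda^a))=\sum_i\lambda^a_{\alpha^{(i)}}\,\kappa_i\,e^{(i)}\ne\zerob .
\]
This contradicts \eqref{eq:dissect} and proves the claim.

In case (i), the set $Z_b(a)$ determines $a$. So at most $B\cdot8^N$ words have property (i).
The non-zero elements of $\cU$ have at most $\dim_\Q\cU$ values modulo $v(\Q^\times)$. In
case (ii), the class of $v(h_N(a))=v(\gamma_1\cdots\gamma_N)$ is a difference of two of these,
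and it determines $a$ by admissibility. So at most $(\dim_\Q\cU)^2$ words have property (ii).
Altogether,
\[
 q^N\le B\cdot8^N+4B^2\cdot64^N<9B^2\cdot64^N,
\]
which gives $B>\frac13(q/64)^{N/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We prove \eqref{eq:main} for $\cA=\cA_g$ with any admissible $g$. The explicit support is
then given by Example~\ref{ex:gains}(1). Let $Y\subset X$ be an open ball. Since
$\cA\lambda^a=\zerob$, each $\lambda^a$ is balanced on $Y$, and \eqref{eq:tight} shows that
$f_{\lambda^a,t}\in C_{\R^n}(\cA,\zerob)\subset K$ for all $t$. Moreover,
$K\subset P_Y(\cA)$. The bound now follows from Theorem~\ref{th:dehn} and
Proposition~\ref{pr:count}.
\end{proof}

\section{The cube and other polyhedra}\label{se:cube}

We first compare the lower bound with the description by reduced circuits.

\begin{theorem}\label{th:cube}
There are absolute constants $c_1,c_2>0$ and $n_0$ such that, for $n\ge n_0$ and $m>128n$,
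\[
 (m/n)^{c_1n}\ \le\ \max_{\cA\subset\R^n,\ |\cA|=m}\pc\bigl(C_{[-1,1]^n}(\cA)\bigr)
 \ \le\ (m/n)^{c_2n}.
\]
\end{theorem}

\begin{proof}
The upper bound follows from Proposition~\ref{pr:upper} and
$\binom{m+n-1}{n+1}\le(e(m+n)/n)^{n+1}$.

For the lower bound, let $n'\in\{n-1,n\}$ be even and let $q=\lfloor(m-1)/n\rfloor\ge128$.
Embed the support $\cA'\subset\R^{n'}$ of Theorem~\ref{th:main} into $\R^n$ and extend it to a
set $\cA$ of $m$ points. Intersecting with a linear subspace does not increase $\pc$, and
Theorem~\ref{th:main} applies to $C_{[-1,1]^n}(\cA)\cap\R^{\cA'}$. Since $q/64\ge q^{1/7}$, we
obtain
\[
 \pc\bigl(C_{[-1,1]^n}(\cA)\bigr)\ge\tfrac16\,q^{(n-1)/28}-m.
\]
As $m\le n(q+1)$, the assertion follows for large $n$.
\end{proof}

Naumann and Theobald \cite[Section~4]{NT} relate the sublinear circuits of the orthant to the
affine circuits of coordinate projections of $\cA$. Such projections show that the
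constraints alone can make lifts large. In the next statement the unconstrained SAGE cone is
just a non-negative orthant.

\begin{corollary}\label{co:independent}
Let $n,q,m$ be as in Theorem~\ref{th:main}, and let $X$ be $[-1,1]^{n+m-1}$ or
$\R_+^{n+m-1}$. There is an affinely independent set $\hat\cA$ of $m$ points with algebraic
coordinates such that $K=C_X(\hat\cA)$ satisfies \eqref{eq:main}.
\end{corollary}

\begin{proof}
Take $g$ from Example~\ref{ex:gains}(1). Let $\hat\cA$ consist of the origin and the points
$(\alpha,e^{(\alpha)})\in\R^n\times\R^{\cA_g\setminus\{\zerob\}}$ with
$\alpha\in\cA_g\setminus\{\zerob\}$. Let $Y$ be the face of $X$ on which the last $m-1$
coordinates are minimal. The first $n$ coordinates of $-\hat\cA\lambda^a$ vanish and the
others are non-positive. So $\sigma_X(-\hat\cA\lambda^a)$ is attained throughout $Y$. The
projection of $\hat\cA$ onto the direction space of $Y$ is $\cA_g$. Now apply
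\eqref{eq:tight}, Theorem~\ref{th:dehn} and Proposition~\ref{pr:count}.
\end{proof}

For integer exponents and the cube, the cone $C_X(\cA)$ is semialgebraic, so
$\pc(C_X(\cA))=0$. The lower bound survives once the complexity of $Q$ is limited.

\begin{theorem}\label{th:integer}
Fix $n=2N\ge4$, integers $q,\ell\ge1$ and a full-dimensional polyhedron $X\subset\R^n$, and
let $m=nq+1$. As $H\to\infty$, all but a fraction $O(1/H)$ of the integer gain vectors
$g\in[H]^{N\times q}$ have the following property. Every power lift of $C_X(\cA_g)$ in which
$Q$ is defined by a linear matrix inequality of order at most $\ell$ has size greater than
$\frac16(q/64)^{n/4}-\frac m2$. The implied constant depends on $n$, $q$, $\ell$ and $X$.
\end{theorem}

\begin{proof}
Let $G$ be the set of positive real gain vectors which have two equal entries or fail the
property. In a lift of size $s$ of this kind, we may replace $\R^d$ by its image under the
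affine map formed by $\pi$, the $M_k$ and the matrix pencil. So we may assume
$d\le m+3s+\ell^2$, and the lifts in question are described by a bounded number of real
parameters. The cones $C_X(\cA_g)$ and $\Pow_\theta$ are definable uniformly in $g$ and
$\theta$. Hence $G$ is definable.

By Example~\ref{ex:gains}(2) and the proof of Theorem~\ref{th:main}, the set $G$ contains no
point with algebraically independent coordinates. Such points are dense, so $G$ has empty
interior. It is therefore a finite union of sets which project injectively to $Nq-1$
coordinates, and it contains $O(H^{Nq-1})$ points of $[H]^{N\times q}$.
\end{proof}

Take $q=128$ and $\ell=2^m$. Then there are integer supports for which every exact lift of
$C_{[-1,1]^n}(\cA)$ over power cones, linear inequalities and semidefinite blocks has total
size $2^{\Omega(m)}$. Here each three-dimensional power cone has unit cost, whatever its
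weight.

\section{Conclusion and outlook}\label{se:outlook}

The Dehn invariants of sublinear circuits restrict every exact description of a conditional
SAGE cone by power cones and semialgebraic constraints. The restriction is visible on an
arbitrarily small ball. For the cube, it shows that in the worst case lifting improves on the
reduced circuits by at most a constant factor in the exponent, whereas the relative entropy
description has polynomial size.

Our results concern exact lifts only, and Theorem~\ref{th:integer} gives no bound on the bit
size of the exponents. In particular, we do not decide whether $C_{[-1,1]^n}(\cA)$ has an exact
semidefinite lift of size polynomial in the encoding length of an integer support. All Dehn
invariants vanish in that case, so a different obstruction would be needed. For fixed even
$n\ge8$ and growing $m$, the worst case on the cube lies between $\Omega(m^{n/4})$ and
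$O(m^{n+2})$ power cones, and the correct exponent remains to be found. It would also be of
interest to know under which additional conditions a dissection of the circuits can be turned
into a lift.

\end{document}
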